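\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Regret Bound for\\ Adaptive Perimeter Surveillance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the task of repeatedly assigning searchers to the cells of a line
so as to detect as many events as possible, when the event rates are unknown
and the chance of detection depends on the assignment. Grant, Leslie,
Glazebrook, Szechtman and Letchford introduced the FP-CUCB algorithm for this
task, and their main theorem is an explicit logarithmic bound on its regret.
We give a short, self-contained proof of that theorem, with the same
logarithmic term and a smaller additive constant. The only tail inequality
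used is Markov's. The rest of the proof counts the rounds that lose at least
$x$ and integrates over $x$.
\end{abstract}

\section{Introduction}
A team watching a border or a wildlife crossing can rarely watch all of it
well. A searcher given a long stretch misses more of what happens there, and
the busiest stretches are not known in advance. Each day's deployment
therefore determines both how many events are detected and how much is learned
for the next day.

\citet{Grant2020} model this as a combinatorial bandit with filtered Poisson
observations. They propose an upper confidence bound policy, FP-CUCB, and
their Theorem~1 bounds its regret at every finite horizon. A proof has two
jobs:
\begin{enumerate}
\item[(a)] to validate the confidence intervals, although the search effort
spent on a cell is real-valued and depends on the data;
\item[(b)] to add up the losses from a large set of overlapping actions with
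different optimality gaps.
\end{enumerate}
We show that each job takes only a few lines, with no change to the algorithm
and no loss in the constants.

\subsection{Related Literature}
The only earlier proof of the theorem known to us is that of
\citet{Grant2020}. For (a), they apply the martingale inequality of
\citet{DeLaPena1999}, and approach its moment hypothesis through a recurrence
for Poisson central moments and two inductions. \citet{GrantSzechtman2021}
reuse the resulting lemma in a continuous version of the problem. For (b),
they follow \citet{Chen2013,Chen2016}. The suboptimal actions covering each
cell are sorted by gap, and a recursively updated counter is attached to the
cell. This counter is split by action and by whether a sampling threshold has
been passed, and a triple sum is then rearranged and summed by parts.

\citet{Perrault2020} isolate this summation as a general result, which they
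also prove by sorting the gaps and subdividing the range of a counter. For
bounded rewards, \citet{Kveton2015} and \citet{WangChen2017} share each
round's loss among several arms. This further step improves the dependence on
the size of an action, but it is not needed for the theorem considered here.

Our proof borrows three ideas. Charging a round's loss to one poorly sampled
arm, by way of optimism, comes from \citet{Chen2013} and \citet{Grant2020}.
Recovering regret from a count of errors at every accuracy level is the
principle behind the Uniform-PAC bounds of \citet{Dann2017}. Handling a random
sample size by a union bound over exponential martingales is known as peeling
or stitching; see \citet{Garivier2011} and \citet{Howard2021}. What we add is
a grid of exponents that yields the FP-CUCB index after a single rounding, and
the observation that counting errors cell by cell yields exactly the integral
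in the theorem. No result from these papers is assumed.

\subsection{Key Contributions}
\begin{itemize}
\item A derivation of the confidence intervals from the Poisson moment
generating function and Markov's inequality. It replaces de la Pe\~na's
inequality and both moment lemmas.
\item A single count that replaces the sorted actions, the recursive counters,
the two sampling regimes and the summation by parts.
\item The theorem at full strength, with the additive term
$(\pi^2/3+1)K\Delta_{max}$ reduced to $(K+2)\Delta_{max}$.
\end{itemize}

\subsection{Paper Outline}
Section~\ref{sec:model} fixes notation, Section~\ref{sec:seq} states and
proves the theorem, and Section~\ref{sec:disc} records two by-products. The
one lemma is proved in Appendix~\ref{app:conc}. Appendix~\ref{app:gaps}
settles a point about the definition of the gaps and is not used in the proof.

\section{The Model}\label{sec:model}
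There are $K$ cells, indexed by $[K]=\{1,\dots,K\}$, and a finite set
$\mathcal A$ of actions. Action $\mathbf a$ has a detection probability
$\gamma_k(\mathbf a)\in[0,1]$ in cell $k$, which is positive exactly when
$\mathbf a$ \emph{searches} $k$. Every cell is searched by some action, and
$\gamma_{k,min}$ denotes the least positive value of $\gamma_k$. In
\citet{Grant2020} the actions assign $U$ searchers to disjoint intervals of
cells, but we do not need this structure.

Cell $k$ has an unknown rate $\lambda_k\in[0,\lambda_{max}]$, where
$\lambda_{max}$ is known. We take $\lambda_{max}>0$, since otherwise there is
no regret. Round $t=1,2,\dots$ has two steps.
\begin{enumerate}
\item The controller uses the past to choose $\mathbf a_t\in\mathcal A$.
\item A count $Y_{k,t}$ is observed for each cell. Given the past and
$\mathbf a_t$, it is Poisson with mean $\lambda_k\gamma_k(\mathbf a_t)$.
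\end{enumerate}
The mean reward of an action is
$r(\mathbf a)=\sum_k\gamma_k(\mathbf a)\lambda_k$. Its \emph{gap} is
$r(\mathbf a^*)-r(\mathbf a)$, where $\mathbf a^*$ maximises $r$. Writing
$\Delta_t$ for the gap of $\mathbf a_t$, the regret is
\[
Reg(n)=\mathbb E\sum_{t=1}^n\Delta_t .
\]

Let $\mathcal K$ be the set of cells searched by at least one suboptimal
action. For $k\in\mathcal K$, let $\Delta^k_{min}$ and $\Delta^k_{max}$ be the
least and greatest gaps of the suboptimal actions that search $k$. Put
$\Delta_{max}=\max_{k\in\mathcal K}\Delta^k_{max}$, or $0$ if $\mathcal K$ is
empty.

\begin{remark}\label{rem:gaps}
This is the meaning of $\Delta^k_{min}$ in the proof of \citet{Grant2020} and
in their case~(II). The display preceding their Theorem~1 omits the
restriction to suboptimal actions. Appendix~\ref{app:gaps} shows that the
bound would be false without it.
\end{remark}

\section{Sequential Problem}\label{sec:seq}
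\subsection{Case (I): Known detection probabilities}
Define the total count and the \emph{exposure} of cell $k$ before round $t$ by
\[
S_{k,t}=\sum_{s<t}Y_{k,s},\qquad D_{k,t}=\sum_{s<t}\gamma_k(\mathbf a_s).
\]
With $m=\max(1,\sqrt{\lambda_{max}})$, the confidence radius at exposure
$d>0$ is
\[
\rho_t(d)=\frac{6m\log t}{d}+\sqrt{\frac{6\lambda_{max}\log t}{d}} .
\]
For $t\ge2$ it is positive, increasing in $t$ and strictly decreasing in $d$.

\medskip\noindent
\textbf{Algorithm FP-CUCB} \citep{Grant2020}.
\begin{itemize}
\item In each round $t\le K$, play any action that searches cell $t$.
\item In each round $t>K$, compute the indices
$\bar\lambda_{k,t}=S_{k,t}/D_{k,t}+\rho_t(D_{k,t})$, and play any action
maximising $\sum_k\gamma_k(\mathbf a)\bar\lambda_{k,t}$.
\end{itemize}

\subsubsection{Upper bound on regret}
\begin{theorem}\label{thm:main}
Let
\[
b(x)=\lambda_{max}+\frac{mx}{K}
+\sqrt{\lambda_{max}^2+\frac{2m\lambda_{max}x}{K}},
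\qquad
C_k=\frac{12K^2}{\gamma_{k,min}}
\left[\frac{b(\Delta^k_{min})}{\Delta^k_{min}}
+\int_{\Delta^k_{min}}^{\Delta^k_{max}}\frac{b(x)}{x^2}\,dx\right].
\]
For every $n\ge1$, FP-CUCB has
\[
Reg(n)\le\sum_{k\in\mathcal K}C_k\log n+(K+2)\Delta_{max}.
\]
\end{theorem}
Theorem~1 of \citet{Grant2020} is this inequality with $K+2$ replaced by the
larger number $(\pi^2/3+1)K$.

The idea is as follows. While the confidence intervals hold, a round can lose
$x$ or more only if it searches a cell of small exposure. Searching that cell
raises its exposure, so this cannot happen often. The two terms of $C_k$
appear when we integrate the resulting count over $x$.

\medskip\noindent
\emph{Proof of Theorem~\ref{thm:main}:}
Call a round $t>K$ \emph{accurate} if
$|S_{k,t}/D_{k,t}-\lambda_k|\le\rho_t(D_{k,t})$ for every $k$. The following
lemma, proved in Appendix~\ref{app:conc}, shows that few rounds fail to be
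accurate.

\begin{lemma}\label{lem:conc}
For every $k\in[K]$ and $t>K$,
\[
\mathbb P\big(|S_{k,t}/D_{k,t}-\lambda_k|>\rho_t(D_{k,t})\big)\le2t^{-2}.
\]
\end{lemma}

Hence the total number $B$ of inaccurate rounds $t>K$ satisfies
$\mathbb EB\le2K\sum_{t>K}t^{-2}\le2$. The indices are positive, so every
round searches some cell and has $\Delta_t\le\Delta_{max}$. The initial and
inaccurate rounds therefore lose at most $(K+B)\Delta_{max}$ in total.

Charge each accurate round $t\le n$ with $\Delta_t>0$ to a cell of least
exposure among those it searches. Let $T_k$ be the set of rounds charged to
$k\in\mathcal K$. In such a round,
$\lambda_i\le\bar\lambda_{i,t}\le\lambda_i+2\rho_n(D_{i,t})$ for all $i$, so
\begin{equation}\label{eq:opt}
r(\mathbf a^*)\le\sum_i\gamma_i(\mathbf a^*)\bar\lambda_{i,t}
\le\sum_i\gamma_i(\mathbf a_t)\bar\lambda_{i,t}
\le r(\mathbf a_t)+2K\rho_n(D_{k,t}),\qquad t\in T_k .
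\end{equation}

For $x>0$ let $N_k(x)=|\{t\in T_k:\Delta_t\ge x\}|$. Suppose that
$N_k(x)\ge1$, and let $t$ be the last round it counts. Cell $k$ was searched
during initialisation and in the $N_k(x)-1$ earlier counted rounds, so
$D_{k,t}\ge\gamma_{k,min}N_k(x)$. By \eqref{eq:opt},
\[
x\le2K\rho_n\big(\gamma_{k,min}N_k(x)\big)
=2K\Big(\frac m{z^2}+\frac{\sqrt{\lambda_{max}}}{z}\Big),
\qquad\text{where } z=\sqrt{\frac{\gamma_{k,min}N_k(x)}{6\log n}} .
\]
The quadratic formula gives
$z\le\frac Kx\big(\sqrt{\lambda_{max}}+\sqrt{\lambda_{max}+2mx/K}\big)$, and
the square of the last bracket is $2b(x)$. Thus
\begin{equation}\label{eq:count}
N_k(x)\le\frac{12K^2}{\gamma_{k,min}}\,\frac{b(x)}{x^2}\,\log n ,
\end{equation}
which also holds when $N_k(x)=0$.

Every $t\in T_k$ has $\Delta^k_{min}\le\Delta_t\le\Delta^k_{max}$. Therefore,
by \eqref{eq:count},
\[
\sum_{t\in T_k}\Delta_t=\int_0^\infty N_k(x)\,dx
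=\Delta^k_{min}N_k(\Delta^k_{min})
+\int_{\Delta^k_{min}}^{\Delta^k_{max}}N_k(x)\,dx\le C_k\log n .
\]
Summing over $k$ and adding the initial and inaccurate rounds gives
\begin{equation}\label{eq:path}
\sum_{t=1}^n\Delta_t\le\sum_{k\in\mathcal K}C_k\log n+(K+B)\Delta_{max}.
\end{equation}
Taking expectations completes the proof. $\square$

\subsection{Case (II): Known scaling of detection probabilities}
In the second setting of \citet{Grant2020}, searcher $u$ detects an event in
an assigned cell $k$ with probability $\phi_u(\mathbf a)\omega_{ku}$. The
factor $\phi_u(\mathbf a)\in(0,1]$ is known and $\omega_{ku}$ is not. Put
$\tau_{ku}=\omega_{ku}\lambda_k$, and let $\tau_{max}$ be a known upper bound
on these products. Let $\phi_{ku}(\mathbf a)$ equal $\phi_u(\mathbf a)$ if
$\mathbf a$ assigns $u$ to $k$, and $0$ otherwise. FP-CUCB is now run on the
$KU$ pairs $(k,u)$, and its initialisation uses every pair. Their Corollary~1
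follows with the same improvement as above.

\begin{corollary}
In case (II), Theorem~\ref{thm:main} holds with pairs in place of cells, and
with $KU$, $\phi_{ku}$ and $\tau_{max}$ in place of $K$, $\gamma_k$ and
$\lambda_{max}$.
\end{corollary}

\noindent\emph{Proof:}
Given the past and $\mathbf a_t$, the number of events detected by $u$ in cell
$k$ is Poisson with mean $\phi_{ku}(\mathbf a_t)\tau_{ku}$. Also
$r(\mathbf a)=\sum_{k,u}\phi_{ku}(\mathbf a)\tau_{ku}$. This is the model of
Section~\ref{sec:model} with $KU$ cells. $\square$

\section{Discussion}\label{sec:disc}
The logarithmic bound for FP-CUCB rests on one confidence estimate and one
count. Neither uses the geometry of the line or independence between cells,
and the proof gives two refinements at no extra cost.

First, \eqref{eq:path} holds on each sample path, and $B$ does not depend on
$n$. By Markov's inequality, with probability at least $1-\delta$ it holds
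with $2/\delta$ in place of $B$ for all horizons at once.

Second, the factor $K$ in \eqref{eq:opt} serves only as an upper bound on
$\kappa=\max_{\mathbf a}\sum_i\gamma_i(\mathbf a)$. It may therefore be
replaced by $\kappa$ in $b$ and $C_k$. In the experiments of
\citet{Grant2020}, a searcher covering $l$ cells has detection probability at
most $2/(l+1)$ in each, so $\kappa\le2U$ however many cells there are.

Their lower bound and their gap-free bound are separate results, which we have
not revisited.

\appendix

\section{Lemma \ref{lem:conc} Proof: Validity of the confidence intervals}
\label{app:conc}
Write $S=S_{k,t}$, $D=D_{k,t}$, $\lambda=\lambda_k$ and $L=\log t$. Fix a real
number $\theta$. Given the past and $\mathbf a_s$, the variable
$\exp\big(\theta Y_{k,s}-(e^\theta-1)\lambda\gamma_k(\mathbf a_s)\big)$ has
mean one. By successive conditioning, so does the product of these variables
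over $s<t$. Markov's inequality shows that, outside an event of probability at
most $t^{-3}$, this product is at most $t^3$, that is,
\begin{equation}\label{eq:markov}
\theta(S-\lambda D)\le(e^\theta-1-\theta)\lambda D+3L .
\end{equation}
Apply this to the $2t$ deterministic values
$\theta=\pm1/(1+j\sqrt{\lambda_{max}})$, $j\in[t]$. For these,
\[
e^\theta-1-\theta\le\frac12\sum_{i\ge2}|\theta|^i
=\frac{|\theta|}{2j\sqrt{\lambda_{max}}}.
\]
Divide \eqref{eq:markov} by $|\theta|$ and use $\lambda\le\lambda_{max}$. By a
union bound, with probability at least $1-2t^{-2}$,
\begin{equation}\label{eq:lines}
|S-\lambda D|\le\sqrt{\lambda_{max}}\Big(\frac D{2j}+3jL\Big)+3L
\qquad\text{for all } j\in[t].
\end{equation}
On this event we may choose $j$ after seeing $D$. Let $y=\sqrt{D/(6L)}$ and
$j=\lceil y\rceil$, which lies in $[t]$ because $0<D<t$ and $6L>1$. Then
\[
\frac D{2j}+3jL\le\frac D{2y}+3(y+1)L=\sqrt{6LD}+3L ,
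\]
so \eqref{eq:lines} gives
\[
|S-\lambda D|\le\sqrt{6\lambda_{max}LD}+3\big(1+\sqrt{\lambda_{max}}\big)L
\le D\rho_t(D).\qquad\square
\]

\begin{remark}
The concentration lemma of \citet{Grant2020} is stated with $2t^{-3}$, but its
derivation puts the random exposure into thresholds that de la Pe\~na's
inequality requires to be deterministic. We neither use nor assert that
statement. The union bound over $j$ accounts for the randomness of the
exposure, and $2t^{-2}$ per cell is all that their proof of the theorem uses.
\end{remark}

\section{Remark \ref{rem:gaps} Proof: Optimal actions must be excluded from
the gaps}\label{app:gaps}
Take two cells and one searcher, with horizon $n=300$, rates
$\lambda_1=\lambda_2=1/n$ and $\lambda_{max}=1$. Let the three non-empty
actions have detection vectors $(1,0)$, $(0,1)$ and $(1,\frac14)$. The third
is optimal, and the other two have gap $\Delta_{max}=1/(4n)$. If optimal
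actions were admitted in the definition of $\Delta^k_{min}$, both minima would
be zero and a sum over $\{k:\Delta^k_{min}>0\}$ would be empty. The original
bound would then limit the expected number of suboptimal plays to
$2(\pi^2/3+1)<9$.

With probability $e^{-2}$ no event occurs in the $n$ rounds, in which case the
indices are $\rho_t(D_{k,t})$. On this event, suppose that the optimal action
is played in round $t>2$, after $p$ optimal and $q$ suboptimal plays.
Comparison with the action $(0,1)$ gives
\[
\rho_t(D_{2,t})\le\tfrac43\rho_t(D_{1,t})
\le\rho_t\big(\tfrac9{16}D_{1,t}\big).
\]
Hence $p/4+q\ge D_{2,t}\ge\frac9{16}D_{1,t}\ge\frac9{16}p$. Since $p+q=t-1$,
it follows that $q\ge5(t-1)/21$. Taking the last such round shows that at
least $5(n-2)/21$ of the $n$ plays are suboptimal, and this is also true if
there is no such round. The expected number of suboptimal plays is therefore
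at least $5e^{-2}(n-2)/21>9$, so the bound would fail. $\square$

\end{document}
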